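\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Sol}{\mathcal{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ee}{\mathsf{e}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

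\begin{document}
\title{On the rate of convergence and the scope of the partition formula for the relative entropy on path space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we sharpen the formula of MacLaurin and Faugeras, which expresses the relative entropy $R(\mu\|P)$ with respect to a nondegenerate diffusion with continuous coefficients as a supremum over partitions of the time interval. Suppose that the entropy is finite and that the Girsanov drift of $\mu$ is a continuous semimartingale. Under two integrability conditions, the best partition into $n$ intervals misses the entropy by $(C+o(1))/n$, where $C\geq0$ is explicit in terms of the curl of the drift. The lower bound holds without these two conditions. For general $\mu$ the convergence can be arbitrarily slow. We also evaluate the formula for L\'evy-type martingale problems on Polish spaces with bounded, measurable, path-dependent characteristics. If a solution starts from every history, the formula gives the infimum of $R(\mu\|P)$ over all solutions $P$ with the given initial law.
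\end{abstract}

\section{Introduction}

In this paper we study a formula of MacLaurin and Faugeras \cite{MF} for the relative entropy $R(\mu\|P)$ of a measure $\mu$ on path space with respect to the law $P$ of a diffusion. By Sanov's Theorem, this entropy is the cost of observing $\mu$ as the empirical measure of many independent copies of the diffusion, and one would like to compute it from the generator. The formula cuts the time interval into pieces, conditions $\mu$ on the past at the start of each piece, and adds up the actions of the conditional one-time marginals. Apart from an initial term, the entropy is the supremum of these sums over all partitions. This is proved for a well-posed martingale problem with continuous coefficients and a positive definite diffusion matrix. The formula was proposed with numerical use in mind, but no estimate was given for the error of a finite partition.

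The action in question is that of Dawson and G\"artner \cite{DG}. Its relation to entropy minimization was developed by Cattiaux and L\'eonard \cite{CL}, and Kraaij \cite{Kra} extended it to Feller processes on locally compact spaces whose generator has a suitable core. There are also expressions for $R(\mu\|P)$ which use the whole past at every instant. The oldest is the energy of the Girsanov drift, for which we refer to F\"ollmer \cite{Fo85} and, for general semimartingales under a uniqueness condition, to L\'eonard \cite{Le}. Fischer \cite{Fi} treats the related stochastic control representation. It is known from \cite{DG} that a flow of marginals only detects the gradient part of a drift, a fact recently exploited in \cite{KTV}. We know of no earlier result on how quickly repeated conditioning recovers the remaining part.

Our main result answers this question for the whole class of diffusions in \cite{MF}, when $\mu$ has finite entropy and its drift is a continuous semimartingale. If the drift has nonzero curl, then no choice of $n$ intervals gives an error of smaller order than $1/n$. Under integrability conditions we find the first-order term of the error for every fine partition, and the optimal constant. The difficulty is the lower bound. With merely continuous coefficients the conditional densities need not be smooth, and one must show that they do not become small along thin walls, across which a test function could vary at little cost.

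Our second result concerns the scope of the formula. We allow a Polish state space, jumps, and bounded measurable characteristics which may be degenerate and path-dependent. We assume that solutions exist from every history, but not that they are unique. The formula then computes the entropy of $\mu$ relative to the set of solutions.

\section{Outline of Main Results}

Let $\T=C([0,T];\R^d)$, with canonical process $X$ and canonical filtration $(\F_t)$. We write $\M(\T)$ for the probability measures on $\T$, $\mu_t$ for the law of $X_t$ under $\mu$, and $\mu_{|s,x}\in\M(\T)$ for the regular conditional probability given that $X=x$ on $[0,s]$. A partition is a set $\sigma=\{0=t_0<\dots<t_m=T\}$, and $|\sigma|$ is its mesh. Matrices carry the Hilbert--Schmidt norm, and $B^-=\frac12(B-B^\top)$.

Let $a(t,y)$ be continuous, symmetric and positive definite, and let $b(t,y)$ be Borel and locally bounded. Put $a_t=a(t,X_t)$, $b_t=b(t,X_t)$ and $|v|_t^2=v\cdot a_tv$. For $f\in\D=C_c^\infty(\R^d)$ define the processes
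\begin{equation}\label{eq:diff}
\Ll_tf=\tfrac12\tr\big(a_t\nabla^2f(X_t)\big)+b_t\cdot\nabla f(X_t),\qquad
\Hh_tf=\Ll_tf+\tfrac12|\nabla f(X_t)|_t^2 .
\end{equation}
Assume that the martingale problem for $\Ll$ with initial law $\mu_I$ has a unique solution $P$.

\begin{definition}\label{def:J}
For $\kappa\in\M(\T)$ and $s<s'$, let
\[
S_{s,s'}(\kappa)=\int_s^{s'}\sup_{f\in\D}\Big\{\frac{\partial}{\partial t}E^\kappa[f(X_t)]-E^\kappa[\Hh_tf]\Big\}\,dt
\]
if every map $t\mapsto E^\kappa[f(X_t)]$ is absolutely continuous on $[s,s']$, and let $S_{s,s'}(\kappa)=\infty$ otherwise. The supremum is an essential supremum of functions of $t$. For a partition $\sigma$ put
\[
I_\sigma(\mu)=\sum_jE^{\mu(x)}\big[S_{t_j,t_{j+1}}(\mu_{|t_j,x})\big],\qquad
J_\sigma(\mu)=R(\mu_0\|\mu_I)+I_\sigma(\mu).
\]
\end{definition}

The main theorem of \cite{MF} states that $R(\mu\|P)=\sup_\sigma J_\sigma(\mu)$. Absolute continuity has to be part of the definition, as it is in \cite{DG}: for Brownian motion shifted by the Cantor function the integrand vanishes almost everywhere, while the entropy is infinite.

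Suppose that $R(\mu\|P)<\infty$, and define the errors
\[
\Err_\sigma=R(\mu\|P)-J_\sigma(\mu),\qquad
\Err_n=\inf\{\Err_\sigma:\sigma\text{ has at most $n$ intervals}\}.
\]
By \cite[Theorems 2.1 and 2.3]{Le} there is an adapted process $h$, the Girsanov drift, such that $M_t=X_t-X_0-\int_0^t(b_u+a_uh_u)du$ is a local $\mu$-martingale with bracket $\int_0^ta_udu$, and
\begin{equation}\label{eq:girsanov}
R(\mu\|P)=R(\mu_0\|\mu_I)+\frac12E^\mu\int_0^T|h_t|_t^2\,dt .
\end{equation}
Uniqueness of $P$ gives the martingale representation property, and $\mu\ll P$ inherits it \cite[III.4.29 and III.5.24]{JS}. So if $h$ is a continuous semimartingale under $\mu$, then
\[
h_t=h_0+V_t+\int_0^tG_u\,dM_u ,
\]
where $V$ is continuous and of finite variation, and $G$ is a predictable matrix with $\int_0^T|G_u|^2du<\infty$ a.s. We set
\[
\K(t)=\frac14E^\mu\Big[\big|a_t^{1/2}G_t^-a_t^{1/2}\big|^2\Big].
\]
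If $h_t=u(t,X_t)$ with $u\in C^{1,2}$, then $G$ is the Jacobian of $u$. If also $d=3$ and $a$ is the identity, then $\K(t)=\frac18E^\mu|\operatorname{curl}u(t,X_t)|^2$.

\begin{theorem}\label{thm:rate}
Suppose that $R(\mu\|P)<\infty$ and that $h$ is a continuous semimartingale under $\mu$.

\noindent(i) We have
\[
\liminf_{n\to\infty}\,n\Err_n\ \geq\ \Big(\int_0^T\sqrt{\K(t)}\,dt\Big)^2 .
\]
(ii) Suppose moreover that the variables $|h_t-h_s|_t^2/(t-s)$, $0\le s<t\le T$, are uniformly integrable under $\mu$, and that
\begin{equation}\label{eq:growth}
E^\mu\int_0^T\frac{|a_t|}{1+|X_t|^2}\,dt<\infty .
\end{equation}
Then $\K$ is essentially bounded and, as $|\sigma|\to0$,
\begin{equation}\label{eq:expansion}
R(\mu\|P)=J_\sigma(\mu)+\sum_j(t_{j+1}-t_j)\int_{t_j}^{t_{j+1}}\K(t)\,dt+o(|\sigma|).
\end{equation}
Furthermore $\lim_{n\to\infty}n\Err_n=\big(\int_0^T\sqrt{\K(t)}\,dt\big)^2$.
\end{theorem}

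The uniform integrability holds, for instance, if $E^\mu|h_t-h_s|_t^p\leq C(t-s)^{p/2}$ for some $p>2$. Proposition \ref{prop:slow} shows that finite entropy alone gives no rate.

For the second result, let $\X$ be a Polish space and let $\T$ be the space of c\`adl\`ag paths $[0,T]\to\X$. Fix a sequence $(e_i)$ of bounded continuous functions which separates the points of $\X$. Let $\D$ consist of the functions $f=\phi(e_1,\dots,e_n)$ with $n\geq1$ and $\phi\in C^\infty(\R^n)$. We regard $\phi$ as part of the data of $f$. Given $x\in\X$, write $\Delta f(y)=f(y)-f(x)$ and $z_i=\Delta e_i$.

A \emph{triplet at $x$} consists of a real sequence $(\beta^i)$, a symmetric nonnegative definite array $(\alpha^{ij})$, and a measure $N$ on $\X\setminus\{x\}$ with $\int z_i^2dN<\infty$ for all $i$. It defines
\begin{align}
\Ll f&=p\cdot\beta+\tfrac12\tr(\alpha\Sigma)+\int(\Delta f-p\cdot z)\,dN,\label{eq:levy}\\
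\Hh f&=e^{-f(x)}\Ll e^f=\Ll f+\tfrac12p\cdot\alpha p+\int\theta(\Delta f)\,dN .\notag
\end{align}
Here $p$ and $\Sigma$ are the gradient and the Hessian of $\phi$ at $(e_1(x),\dots,e_n(x))$, and $\theta(u)=e^u-1-u$. We make two assumptions.
\begin{itemize}
\item[(A1)] $\Ll_t$ and $\Hh_t$ are given by a predictable triplet $(\beta_t,\alpha_t,N_t)$ at $X_{t-}$. For each $i$, the process $|\beta^i|+\alpha^{ii}+\int z_i^2dN$ is bounded on $[0,T]\times\T$.
\item[(A2)] Let $M^f_t=f(X_t)-\int_0^t\Ll_uf\,du$. For every $(s,x)\in[0,T]\times\T$ there is a law under which $X=x$ on $[0,s]$ and $(M^f_t)_{t\geq s}$ is a martingale for each $f\in\D$.
\end{itemize}
Let $\Sol$ be the set of laws with initial marginal $\mu_I$ under which every $M^f$ is a martingale. Definition \ref{def:J} applies without change.

\begin{theorem}\label{thm:general}
Under (A1) and (A2), for every $\mu\in\M(\T)$,
\[
\inf_{P\in\Sol}R(\mu\|P)=\sup_\sigma J_\sigma(\mu)=\lim_{|\sigma|\to0}J_\sigma(\mu).
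\]
\end{theorem}

The rest of the paper is arranged as follows. Section \ref{sec:prelim} puts $I_\sigma$ in variational form. Theorem \ref{thm:rate} is proved in Section \ref{sec:rate}, with one estimate deferred to the Appendix, and Theorem \ref{thm:general} is proved in Section \ref{sec:general}. Section \ref{sec:cor} contains consequences, examples and a comparison with earlier work.

\section{Preliminaries}\label{sec:prelim}

This section uses only (A1), and it covers the diffusion \eqref{eq:diff}. To see this, take $\chi_k\in C_c^\infty(\R^d)$ equal to one on the ball of radius $k$, and let $(e_i)$ enumerate the functions $\chi_k(y)$ and $\chi_k(y)y^j$. Then $\D=\R+C_c^\infty(\R^d)$, and constants play no role. By the chain rule, (A1) holds with $\beta^i=\Ll e_i$, $\alpha^{ij}=\nabla e_i\cdot a\nabla e_j$ and $N=0$.

Give $\phi$ the $C^2$ norm on a ball containing the range of $(e_1,\dots,e_n)$. By (A1), the maps $\phi\mapsto\Ll f$ and $\phi\mapsto\Hh f$ are continuous for the uniform norm, and bounded on bounded sets. Let $\D_0\subset\D$ be the countable dense set given by polynomials $\phi$ with rational coefficients.

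Let $(\G_t)$ be either the trivial or the canonical filtration. A \emph{step process} on $(s,s']$ has the form $F_t=\sum_kF^k1_{(r_k,r_{k+1}]}(t)$, where $s=r_0\leq\dots\leq r_m=s'$ and $F^k$ is $\G_{r_k}$-measurable with finitely many values in $\D$. We define the bounded random variable
\[
\Phi(F)=\sum_k\big(F^k(X_{r_{k+1}})-F^k(X_{r_k})\big)-\int_s^{s'}\Hh_tF_t\,dt .
\]

\begin{lemma}\label{lem:step}
Let $\kappa\in\M(\T)$, and let $c$ be the supremum of $E^\kappa\Phi(F)$ over step processes on $(s,s']$. If $c<\infty$, then for each $f\in\D$ there is an integrable $(\G_t)$-predictable process $\A f$ such that
\[
E^\kappa\Big[f(X_v)-f(X_u)-\int_u^v\A_tf\,dt\ \Big|\ \G_u\Big]=0,\qquad s\leq u\leq v\leq s'.
\]
Whenever such processes exist,
\begin{equation}\label{eq:step}
c=E^\kappa\int_s^{s'}\sup_{f\in\D_0}\{\A_tf-\bar\Hh_tf\}\,dt,
\end{equation}
where $\bar\Hh=\Hh$ for the canonical filtration and $\bar\Hh=E^\kappa\Hh$ for the trivial one. For the trivial filtration we always have $c=S_{s,s'}(\kappa)$.
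\end{lemma}

\begin{proof}
Let $\mathcal R$ be the algebra of finite unions of sets $(u,v]\times A$ with $A\in\G_u$. The formula $m((u,v]\times A)=E^\kappa[1_A(f(X_v)-f(X_u))]$ defines an additive function on $\mathcal R$. Taking $F=\pm\lambda f1_B$ gives
\[
|m(B)|\leq c/\lambda+C_{\lambda,f}\,(dt\otimes\kappa)(B),\qquad\lambda>0 .
\]
If $c<\infty$, then $m$ is bounded and $m(B)\to0$ as $(dt\otimes\kappa)(B)\to0$. So $m$ extends to a signed measure on the predictable $\sigma$-algebra, with a density $\A f$.

Whenever the densities exist, $E^\kappa\Phi(F)=E^\kappa\int g_t(F_t)dt$, where $g_t(f)=\A_tf-\bar\Hh_tf$. By continuity, $c$ can be computed with $\D_0$-valued processes, which gives $\leq$ in \eqref{eq:step}. Conversely, take $f_1=0,f_2,\dots,f_k\in\D$. Split $(s,s']\times\T$ into predictable sets according to which $g_t(f_i)$ is largest, and approximate these sets in measure by sets in $\mathcal R$. This shows that $E^\kappa\int\max_ig_t(f_i)dt\leq c$. Monotone convergence proves \eqref{eq:step}, both for $\D_0$ and for any larger countable subset of $\D$. The last statement follows because an essential supremum is attained along a countable set.
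\end{proof}

\begin{remark}
If $S_{s,s'}(\kappa)<\infty$, its integrand $g$ is also the pointwise supremum over $\D$ for a.e.\ $t$. Indeed $|\partial_tE^\kappa f(X_t)|\leq g(t)+C_n$ a.e.\ for each $\phi$ in the unit ball of $C^2$. At a Lebesgue point of $g$ the difference quotients are thus equicontinuous in $\phi$, and their convergence passes from $\D_0$ to $\D$.
\end{remark}

Let $I(\mu)$ be the supremum of $E^\mu\Phi(F)$ over all step processes on $(0,T]$ for the canonical filtration.

\begin{lemma}\label{lem:limit}
The quantity $I_\sigma(\mu)$ does not decrease when $\sigma$ is refined, and
\[
\sup_\sigma I_\sigma(\mu)=\lim_{|\sigma|\to0}I_\sigma(\mu)=I(\mu).
\]
Moreover $R(\mu_0\|\mu_I)+I(\mu)\leq R(\mu\|P)$ for every $P\in\Sol$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:step} and right-continuity, $S_{s,s'}(\kappa)$ is the supremum of $E^\kappa\Phi(F)$ over a fixed countable family: the deterministic $\D_0$-valued step processes with rational interior times. It is therefore measurable in $\kappa$. For $\kappa=\mu_{|s,x}$, the best among finitely many members can be chosen as an $\F_s$-measurable function of $x$. By monotone convergence,
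\[
I_\sigma(\mu)=\sup_{F\in\mathcal S_\sigma}E^\mu\Phi(F),
\]
where $\mathcal S_\sigma$ consists of the step processes which are $\F_{t_j}$-measurable on each $(t_j,t_{j+1}]$. This gives the monotonicity, and also $I_\sigma\leq I$. Given any step process $F$, move each time $r_k$ to the first point of $\sigma$ in $[r_k,T]$. The resulting process $F^\sigma$ lies in $\mathcal S_\sigma$, and $\Phi(F^\sigma)\to\Phi(F)$ boundedly as $|\sigma|\to0$. Hence $I_\sigma\to I$.

Let $P\in\Sol$. Since $e^f\in\D$, integration by parts shows that $\exp(f(X_t)-\int_0^t\Hh_uf\,du)$ is a bounded $P$-martingale. Successive conditioning gives $E^P[e^{\Phi(F)}|\F_0]=1$. For bounded measurable $\psi$, the variational formula for the entropy now yields
\[
R(\mu\|P)\geq E^\mu[\psi(X_0)+\Phi(F)]-\log E^{\mu_I}[e^\psi].
\]
We take the supremum over $\psi$ and $F$.
\end{proof}

\section{The Error $\Err_\sigma$ using Local Rescaling}\label{sec:rate}

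On a short interval, the rescaled process is close to a Brownian motion and the rescaled drift is close to a linear vector field. The symmetric part of this field is a gradient. We have to show that the antisymmetric part keeps its full distance from the gradients.

\begin{definition}
Let $Z$ be an It\^o process in $\R^d$ with drift $c$ and diffusion matrix $\alpha$, and let $\tau$ be a stopping time. The pair $(Z,\tau)$ is \emph{$\eps$-Brownian} if $|c_t|+|\alpha_t-\mathrm{Id}|\leq\eps$ for $t<\tau$. Its \emph{density} $\varrho(t,z)$ is the Lebesgue density of the measure $dt\,\Prob(Z_t\in dz,\ t<\tau)$. A sequence $(Z^n,\tau_n)$ on $[0,1]$ is \emph{asymptotically Brownian} if $Z^n_0=0$, $\Prob(\tau_n<1)\to0$, and $(Z^n,\tau_n)$ is $\eps_n$-Brownian with $\eps_n\to0$.
\end{definition}

Let $\gamma(t,z)$ be the density of a standard Brownian motion $W$. The next lemma is proved in the Appendix.

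\begin{lemma}\label{lem:density}
Let $(Z^n,\tau_n)$ be asymptotically Brownian. The densities $\varrho_n$ exist for large $n$, and $\varrho_n\to\gamma$ in $L^1_{\rm loc}$. There are open sets $\B_n\subset\R^{1+d}$ such that
\begin{itemize}
\item[(a)] the projection of $\B_n$ along each spatial coordinate axis has $d$-dimensional measure tending to zero;
\item[(b)] $\limsup_n\int_{D\setminus\B_n}\varrho_n^{-2}<\infty$ for every compact $D\subset(0,1)\times\R^d$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:liminf}
Let $(Z^n,\tau_n)$ be asymptotically Brownian and let $A$ be an antisymmetric matrix. For any Borel functions $f_n(t,z)$ which are $C^1$ in $z$,
\[
\liminf_{n\to\infty}E\int_0^{\tau_n\wedge1}|AZ^n_t-\nabla f_n(t,Z^n_t)|^2dt\geq\tfrac12|A|^2 .
\]
\end{lemma}

\begin{proof}
The expectation equals $\int|Az-\nabla f_n|^2\varrho_n$. After passing to a subsequence we may assume that it has a finite limit. Fix a compact box $D\subset(0,1)\times\R^d$ and let $v_n=1_{D\setminus\B_n}\nabla f_n$. By H\"older's inequality,
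\[
\int|v_n|^{4/3}\leq\Big(\int_D|\nabla f_n|^2\varrho_n\Big)^{2/3}\Big(\int_{D\setminus\B_n}\varrho_n^{-2}\Big)^{1/3}.
\]
So $v_n\rightharpoonup v$ in $L^{4/3}$ along a further subsequence.

We claim that $v$ is curl-free inside $D$. Fix $i\neq j$ and $l>0$. Let $\mathcal C_lv(t,z)$ be the circulation of $v(t,\cdot)$ around the square with corner $z$ and sides of length $l$ in the directions $i$ and $j$. The operator $\mathcal C_l$ is linear and bounded on $L^{4/3}$. Consider the points $(t,z)$ whose square lies in $D$. At such a point $\mathcal C_lv_n=0$ unless a side of the square meets $\B_n$, and by (a) this happens on a set whose measure tends to zero. Hence $\mathcal C_lv=0$ at almost all of these points. Since $l^{-2}\mathcal C_lv\to\partial_iv^j-\partial_jv^i$ in distributions as $l\to0$, the claim follows.

Let $\psi$ be smooth and supported in the interior of $D$, and put $w=-A\nabla\psi$. The claim gives $\int v\cdot w=0$. Also $|D\cap\B_n|\to0$, and $1_{D\setminus\B_n}/\varrho_n\to1/\gamma$ in $L^1(D)$, because this sequence converges in measure and is bounded in $L^2$. Therefore
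\begin{align*}
\int|Az-\nabla f_n|^2\varrho_n&\geq\int_{D\setminus\B_n}\Big(2(Az-\nabla f_n)\cdot w-\frac{|w|^2}{\varrho_n}\Big)\\
&\longrightarrow\int\Big(2Az\cdot w-\frac{|w|^2}{\gamma}\Big).
\end{align*}
The box $D$ was arbitrary. Take $\psi=\chi t\gamma$, where the cutoff $\chi$ increases to one and its spatial gradient tends uniformly to zero. Since $\nabla(t\gamma)=-z\gamma$, the last integral tends to $\int|Az|^2\gamma=\frac12|A|^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}}

\emph{Step 1: the error as a distance.} Fix $s<s'$. For $\mu$-a.e.\ $x$, the process $X$ has the same drift and diffusion matrix after time $s$ under $\kappa=\mu_{|s,x}$ as under $\mu$, and $h$ has finite energy under $\kappa$. It\^o's formula and Lemma \ref{lem:step} give
\[
S_{s,s'}(\kappa)=\frac12E^\kappa\int_s^{s'}|h_u|_u^2du-\frac12\inf_FE^\kappa\int_s^{s'}|h_u-\nabla F_u(X_u)|_u^2du,
\]
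where $F$ runs over the deterministic step processes. Let $[s,s+\delta)$ be the interval of $\sigma$ containing $t$, and write $\delta=\delta_\sigma(t)$. By \eqref{eq:girsanov},
\begin{align}
\Err_\sigma&=\int_0^T\delta_\sigma(t)\,E^\mu[\ee_\sigma(t)]\,dt,\label{eq:error}\\
\ee_\sigma(t)(x)&=\frac1{2\delta^2}\inf_FE^{\mu_{|s,x}}\int_s^{s+\delta}|h_u-\nabla F_u(X_u)|_u^2du .\label{eq:local}
\end{align}

Under \eqref{eq:growth}, for a.e.\ $x$ the infimum in \eqref{eq:local} is unchanged if $F$ may be any function of $(u,y)$ which is continuous together with $\nabla F$. Indeed, suppose that $\nabla F$ has finite energy, and consider $k\tanh(F/k)\chi(y/l)$, where $\chi\in C_c^\infty$ equals one near the origin. As $l\to\infty$, the term of its gradient containing $\nabla\chi$ tends to zero in energy by \eqref{eq:growth}. Letting $k\to\infty$ afterwards, we recover $\nabla F$. A compactly supported $F$ is approximated by mollifying in space and discretizing in time.

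\emph{Step 2: rescaling.} By Fubini's Theorem, almost every $t\in(0,T)$ has the following property: $\mu$-a.s., $t$ is an $L^2$ Lebesgue point of $G$, and the variation of $V$ has a finite derivative at $t$. Fix such a $t$, and partitions $\sigma_n$ with $|\sigma_n|\to0$. We suppress the index $n$ in $s$, $\delta$ and the following processes. With $\mathsf a=a_s^{1/2}$ and $0\le r\le1$, set
\[
Z_r=\delta^{-1/2}\mathsf a^{-1}(X_{s+\delta r}-X_s),\qquad U_r=\delta^{-1/2}\mathsf a\,(h_{s+\delta r}-h_s).
\]
The process $Z$ has diffusion matrix $\alpha_r=\mathsf a^{-1}a_{s+\delta r}\mathsf a^{-1}$ and drift $c_r=\delta^{1/2}\mathsf a^{-1}(b+ah)_{s+\delta r}$.

The average $\bar G=\delta^{-1}\int_{s-\delta}^sG_udu$ is $\F_s$-measurable, and almost surely
\[
B_n:=\mathsf a\bar G\mathsf a\longrightarrow B:=a_t^{1/2}G_ta_t^{1/2}.
\]
For $s\leq u\leq s+\delta$, the difference $h_u-h_s-\bar G(X_u-X_s)$ equals
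\[
V_u-V_s-\bar G\int_s^u(b_v+a_vh_v)dv+\int_s^u(G_v-\bar G)\,dM_v .
\]
Almost surely, the terms of finite variation are $O(\delta)$ and the bracket of the last term is $o(\delta)$. By continuity of $a$, it follows that
\begin{equation}\label{eq:small}
\sup_{r\leq1}\big(|c_r|+|\alpha_r-\mathrm{Id}|+|U_r-B_nZ_r|\big)\to0
\end{equation}
in $\mu$-probability. Along a subsequence, for $\mu$-a.e.\ $x$, this also holds in probability under $\kappa_n=\mu_{|s,x}$.

Fix such an $x$, and write $B=B(x)$. Under $\kappa_n$ the variables $X_s$, $h_s$, $\mathsf a$ and $B_n$ are constants, and $Z$ converges in law to $W$. So we may replace $B_n$ by $B$ in \eqref{eq:small}. Having done so, let $\tau_n$ be the first time at which the sum in \eqref{eq:small} exceeds $\eps_n$. If $\eps_n\to0$ slowly enough, then $(Z,\tau_n)$ is asymptotically Brownian under $\kappa_n$.

Finally, the substitution
\[
F_{s+\delta r}(y)=h_s\cdot y+\delta f\big(r,\delta^{-1/2}\mathsf a^{-1}(y-X_s)\big)
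\]
turns the quantity minimized in \eqref{eq:local}, including its prefactor, into $\frac12E^{\kappa_n}\Theta_n(f)$, where
\[
\Theta_n(f)=\int_0^1\big|\alpha_r^{1/2}\big(U_r-\nabla f(r,Z_r)\big)\big|^2dr .
\]

\emph{Step 3: the lower bound.} Before $\tau_n$ we have $\alpha_r\geq(1-\eps_n)\mathrm{Id}$ and $|U_r-BZ_r|\leq\eps_n$. The field $(B-B^-)z$ is a gradient and can be absorbed into $f$. Lemma \ref{lem:liminf}, applied to near-minimizers, gives $\liminf_n\ee_{\sigma_n}(t)(x)\geq\frac14|B^-|^2$. Now $B^-=a_t^{1/2}G_t^-a_t^{1/2}$, and the argument can be started from any subsequence. By Fatou's Lemma,
\begin{equation}\label{eq:lower}
\liminf_{n\to\infty}E^\mu[\ee_{\sigma_n}(t)]\geq\K(t).
\end{equation}

Take any partitions with at most $n$ intervals, and add $\lceil\sqrt n\rceil$ equally spaced points to obtain $\sigma_n$. This does not increase the error, by Lemma \ref{lem:limit}. The number of intervals of $\sigma_n$ is $\int_0^T\delta_{\sigma_n}^{-1}dt\leq n+\lceil\sqrt n\rceil$. By \eqref{eq:error} and the Cauchy--Schwarz inequality,
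\[
(n+\lceil\sqrt n\rceil)\,\Err_{\sigma_n}\geq\Big(\int_0^T\big(E^\mu[\ee_{\sigma_n}(t)]\big)^{1/2}dt\Big)^2 .
\]
Part (i) follows from \eqref{eq:lower} and Fatou's Lemma.

\emph{Step 4: the upper bound.} Assume the hypotheses of (ii) and return to the setting of Step 2. The variables $\Xi_n=\Theta_n(0)=\int_0^1\delta^{-1}|h_{s+\delta r}-h_s|^2_{s+\delta r}dr$ are uniformly integrable under $\mu$. By Step 1, every time-independent $f\in C_c^\infty(\R^d)$ is admissible. The choice $f=0$ gives $\ee_{\sigma_n}(t)\leq\frac12E^{\kappa_n}\Xi_n$. In particular $E^\mu[\ee_\sigma(t)]$ is bounded uniformly in $\sigma$ and $t$.

For general $f\in C_c^\infty(\R^d)$, the condition $\nabla f(Z_r)\neq0$ confines $X_{s+\delta r}$ to a bounded set. Hence $\Theta_n(f)\leq2\Xi_n+C$ under $\kappa_n$, where $C$ depends on $x$ and $f$ but not on $n$. For $k>0$ we deduce that
\[
\ee_{\sigma_n}(t)-E^{\kappa_n}(\Xi_n-k)_+\leq\tfrac12E^{\kappa_n}\big[\Theta_n(f)\wedge(2k+C)\big].
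\]
By convergence in law, the upper limit of the right side is at most $\frac12E\int_0^1|BW_r-\nabla f(W_r)|^2dr$. Taking for $f$ cutoffs of $\frac12z\cdot Bz$, we find that the upper limit of the left side is at most $\frac14|B^-|^2$. The left side is also at most $k$. The reverse Fatou Lemma gives
\[
\limsup_{n\to\infty}E^\mu[\ee_{\sigma_n}(t)]\leq\K(t)+\sup_nE^\mu(\Xi_n-k)_+ .
\]
Let $k\to\infty$. Together with \eqref{eq:lower} and the subsequence principle, this shows that $E^\mu[\ee_{\sigma_n}]\to\K$ almost everywhere and boundedly, hence in $L^1(0,T)$. Now \eqref{eq:expansion} follows from \eqref{eq:error}.

Lastly, let $q$ be a positive continuous probability density on $[0,T]$, and let $\sigma_n$ consist of its quantiles of order $j/n$. Then $n\delta_{\sigma_n}\to1/q$ uniformly, so $n\Err_{\sigma_n}\to\int\K/q$. The infimum of $\int\K/q$ over such $q$ is $(\int\sqrt\K)^2$. In view of (i), this completes the proof. \qed

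\section{The Relative Entropy for a General Martingale Problem}\label{sec:general}

We first compute the supremum over test functions at a single point. Let $\Lambda(\rho)=\rho\log\rho-\rho+1$, with $\Lambda(0)=1$, and recall Young's inequality
\begin{equation}\label{eq:young}
(\rho-1)u\leq\Lambda(\rho)+\theta(u).
\end{equation}

\begin{lemma}\label{lem:point}
Let $(\beta,\alpha,N)$ and $(\beta',\alpha',N')$ be triplets at $x$, and suppose that $\ell=\sup_{f\in\D}\{\Ll'f-\Hh f\}<\infty$. Then $\alpha'=\alpha$ and $N'=\rho N$ for some $\rho\geq0$. The integrals in $w^i=\beta'^i-\beta^i-\int z_i(\rho-1)dN$ converge absolutely, and
\begin{gather}
\Ll'f-\Ll f=p\cdot w+\int(\rho-1)\Delta f\,dN,\label{eq:difference}\\
\ell=q+\int\Lambda(\rho)\,dN,\qquad q=\sup_p\{p\cdot w-\tfrac12p\cdot\alpha p\}.\label{eq:ell}
\end{gather}
The last supremum is over finitely supported sequences.
\end{lemma}

\begin{proof}
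Let $\D_x$ consist of those $f$ for which $\phi$ vanishes near $(e_1(x),\dots,e_n(x))$. For such $f$,
\[
\Ll'f-\Hh f=\Psi(f):=\int f\,dN'-\int(e^f-1)\,dN .
\]
The sets $C_n=\{|(z_1,\dots,z_n)|>1/n\}$ increase to $\X\setminus\{x\}$ and have finite measure for $N+N'$. The algebra $\D$ generates the Borel $\sigma$-algebra, so it is dense in $L^1$ of any finite measure. After smooth truncation and multiplication by a cutoff, we see that any bounded Borel $g$ vanishing off $C_n$ is a bounded $(N+N')$-a.e.\ limit of functions in $\D_x$ vanishing off $C_{2n}$. Thus $\Psi(g)\leq\sup_{\D_x}\Psi\leq\ell$.

Taking for $g$ large multiples of indicators of $N$-null sets shows that $N'=\rho N$. Taking truncations of $1_{C_n}\log\rho$ shows that $\sup_{\D_x}\Psi=\int\Lambda(\rho)dN$. By \eqref{eq:young} with $u=\pm z_i$, the function $z_i(\rho-1)$ is $N$-integrable. We may therefore write, for every $f\in\D$,
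\begin{multline}\label{eq:split}
\Ll'f-\Hh f=p\cdot w-\tfrac12p\cdot\alpha p+\tfrac12\tr\big((\alpha'-\alpha)\Sigma\big)\\
+\int\big((\rho-1)\Delta f-\theta(\Delta f)\big)dN .
\end{multline}

Fix $f_0\in\D_x$, a vector $p\in\R^n$ and a symmetric matrix $\Sigma$, where $n$ is so large that $f_0$ depends only on $z=(z_1,\dots,z_n)$. Let $\chi\in C_c^\infty(\R^n)$ equal one near the origin, and take
\[
f=f_0+\chi(z/\eps)\big(p\cdot z+\tfrac12z\cdot\Sigma z\big).
\]
As $\eps\to0$ we have $\Delta f\to f_0$ pointwise, with $|\Delta f|\leq C|z|$. So the integral in \eqref{eq:split} tends to $\Psi(f_0)$. Since $\Sigma$ is arbitrary, $\alpha'=\alpha$, which gives \eqref{eq:difference}. Since $p$ and $f_0$ are arbitrary, $\ell\geq q+\int\Lambda(\rho)dN$. The opposite inequality follows from \eqref{eq:young} and \eqref{eq:split}.
\end{proof}

For the rest of this section we suppose that $R(\mu_0\|\mu_I)+I(\mu)<\infty$, and we work under $\mu$ with the usual augmentation of $(\F_t)$. By Lemma \ref{lem:step}, each $f(X_t)-\int_0^t\A_uf\,du$ is a martingale. Let $M^i$ be the continuous martingale part of $e_i(X)$. Let $\mathfrak m=\sum_{X_t\neq X_{t-}}\delta_{(t,X_t)}$ be the jump measure, with compensator $\nu$. A star denotes integration against a random measure, as in \cite{JS}.

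The quadratic variation of $e_i(X)$ has compensator
\[
\langle M^i\rangle+z_i^2*\nu=\int_0^\cdot\big(\A_te_i^2-2e_i(X_{t-})\A_te_i\big)dt .
\]
Both increasing processes on the left are thus absolutely continuous. Since the $e_i$ separate points, the disintegration of $\nu$ in \cite[II.1.8]{JS} takes the form $\nu=N'_t(dy)dt$. By the Kunita--Watanabe inequality, $d\langle M^i,M^j\rangle=\alpha'^{ij}dt$. Put $\beta'^i=\A e_i$. It\^o's formula shows that $\A f$ is given, $dt\otimes\mu$-a.e., by \eqref{eq:levy} for the triplet $(\beta',\alpha',N')$.

By \eqref{eq:step} and the density of $\D_0$, Lemma \ref{lem:point} applies $dt\otimes\mu$-a.e. We choose predictable versions of $\rho$ and $w$, and obtain
\begin{equation}\label{eq:energy}
I(\mu)=E^\mu\int_0^T\Big(q_t+\int\Lambda(\rho_t)\,dN_t\Big)dt .
\end{equation}
Let $N^0_t$ be the restriction of $N_t$ to $\{\rho_t=0\}$. It describes the jumps which $\mu$ suppresses. Its total mass $k_t$ is $dt\otimes\mu$-integrable by \eqref{eq:energy}.

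A \emph{test process} is a bounded process of the form
\[
\Gamma_t=\psi(X_0)+g\,(M^f_{v\wedge t}-M^f_{u\wedge t}),
\]
where $u<v$, $f\in\D$, $\psi$ is bounded and Borel, and $g$ is bounded and $\F_u$-measurable. Let $X^{s,y}$ be the path equal to $X$ on $[0,s)$ and to $y$ on $[s,T]$. Put $r=d\mu_0/d\mu_I$.

\begin{proposition}\label{prop:Y}
There is a strictly positive c\`adl\`ag adapted process $Y$ with $Y_0=1/r(X_0)$ and
\begin{equation}\label{eq:logY}
-E^\mu\log Y_T\leq R(\mu_0\|\mu_I)+I(\mu),
\end{equation}
such that, with $\tau_n=T\wedge\inf\{t:Y_t\geq n\}$, every test process satisfies
\begin{equation}\label{eq:balance}
E^\mu\Big[Y_{\tau_n}\Gamma_{\tau_n}+\int_0^{\tau_n}Y_{s-}\int\Gamma_s(X^{s,y})N^0_s(dy)\,ds\Big]=\int_{\{r>0\}}\psi\,d\mu_I .
\end{equation}
\end{proposition}

\begin{proof}
Let $\xi$ be bounded and predictable, with finitely many nonzero components. By the definition of $q$,
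\[
E^\mu\int_0^T\xi\cdot w\,dt\leq E^\mu\int_0^Tq\,dt+\frac12E^\mu\Big[\Big(\sum_i\int_0^T\xi^idM^i\Big)^2\Big].
\]
After scaling $\xi$, this says that the left side is a linear functional of the martingale $\sum_i\int\xi^idM^i$, with squared norm at most $2E^\mu\int q\,dt$. The Riesz Theorem gives a continuous square-integrable martingale $K$, null at zero, with
\[
d\langle K,M^i\rangle=w^idt,\qquad\tfrac12E^\mu\langle K\rangle_T\leq E^\mu\int_0^Tq\,dt .
\]

Let $\omega=(1/\rho-1)1_{\{\rho>0\}}$ and $\hat\omega=\omega-\log(1+\omega)\geq0$. On $\{\rho>0\}$ we have $\rho\hat\omega=\Lambda(\rho)$. Since $|\omega|\wedge\omega^2\leq C\hat\omega$, the process $\omega*(\mathfrak m-\nu)$ is the sum of a square-integrable martingale and a martingale of integrable variation. Put $L=-K+\omega*(\mathfrak m-\nu)$, and let $Y$ solve $dY=Y_-(dL-k\,dt)$. The jumps of $L$ exceed $-1$, so $Y>0$ and
\[
-\log(Y_T/Y_0)=-L_T+\tfrac12\langle K\rangle_T+\hat\omega*\mathfrak m_T+\int_0^Tk_t\,dt .
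\]
The last two terms have total expectation $E^\mu\int\!\int\Lambda(\rho)dN\,dt$. So \eqref{eq:logY} follows from \eqref{eq:energy}.

The drift of $M^f$ under $\mu$ is given by \eqref{eq:difference}. The compensator of $[L,M^f]$ has density $-p\cdot w+\int_{\{\rho>0\}}(1-\rho)\Delta f\,dN$. These two expressions add up to $-\int\Delta f\,dN^0$. Now $d\Gamma=g1_{(u,v]}dM^f$, so integration by parts shows that the drift of $Y\Gamma$ is
\[
-Y_{s-}\int\big(\Gamma_{s-}+g1_{(u,v]}(s)\Delta f(y)\big)N_s^0(dy)=-Y_{s-}\int\Gamma_s(X^{s,y})N^0_s(dy).
\]
The expression inside the expectation in \eqref{eq:balance} is therefore the value at $\tau_n$ of a local martingale. For $\Gamma=1$ this local martingale is $Y_0+\int Y_-dL$. It is a martingale up to $\tau_n$, because $Y_-\leq n$ on $(0,\tau_n]$ and $E^\mu Y_0\leq1$. For general $\Gamma$ it is dominated by $\sup|\Gamma|$ times that martingale, so it too is a martingale up to $\tau_n$. Its mean is $E^\mu[Y_0\psi(X_0)]$, which is the right side of \eqref{eq:balance}.
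\end{proof}

\subsection{Proof of Theorem \ref{thm:general}}

By Lemma \ref{lem:limit}, it suffices to assume that $R(\mu_0\|\mu_I)+I(\mu)$ is finite and to find $P\in\Sol$ for which $R(\mu\|P)$ exceeds it by at most a given $\eps>0$.

Consider the triples $(s,x,Q)$ such that $Q$ has the properties in (A2). They form a Borel set, since these properties can be tested with $f\in\D_0$, countably many times and countably many events. The Jankov--von Neumann Theorem \cite[18.1]{Ke} gives a universally measurable choice $Q=\Pi_{s,x}$. We write $\Pi_{0,y}$ when $x$ is the constant path $y$. Note that $\Pi_{T,x}=\delta_x$, and that $E^{\Pi_{s,x}}[\Gamma_T]=\Gamma_s(x)$ for every test process. Define a measure on $\T$ by
\[
P^n=E^\mu\Big[Y_{\tau_n}\Pi_{\tau_n,X}+\int_0^{\tau_n}Y_{s-}\int\Pi_{s,X^{s,y}}N^0_s(dy)\,ds\Big]+\int_{\{r=0\}}\Pi_{0,y}\,\mu_I(dy).
\]
By \eqref{eq:balance}, $\int\Gamma_TdP^n=\int\psi\,d\mu_I$ for every test process. This means exactly that $P^n\in\Sol$. Moreover $P^n\geq1_{\{\tau_n=T\}}Y_T\,\mu$.

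The paths of $Y$ are bounded, so we can choose $n_1<n_2<\cdots$ with $\mu(\tau_{n_j}<T)\leq\eps2^{-j}$. Let $\mathsf j$ be the first $j$ for which $\tau_{n_j}=T$. Then $E^\mu[\mathsf j-1]\leq\eps$. The mixture $P=\sum_{j\geq1}2^{-j}P^{n_j}$ belongs to $\Sol$ and satisfies $P\geq2^{1-\mathsf j}Y_T\,\mu$. Hence $\mu\ll P$, and $d\mu/dP\leq2^{\mathsf j-1}/Y_T$ holds $\mu$-a.s. By \eqref{eq:logY},
\[
R(\mu\|P)\leq R(\mu_0\|\mu_I)+I(\mu)+\eps\log2 .
\]
This proves the theorem. \qed

\section{Some Corollaries}\label{sec:cor}

For smooth Markov drifts, Theorem \ref{thm:rate} gives a dichotomy.

\begin{corollary}
In the setting of Theorem \ref{thm:rate}, suppose that \eqref{eq:growth} holds and that $h_t=u(t,X_t)$ with $u\in C^{1,2}([0,T]\times\R^d;\R^d)$. If $u(t,\cdot)$ is a gradient for every $t$, then $\Err_\sigma=0$ for every $\sigma$. Otherwise $\liminf_nn\Err_n>0$.
\end{corollary}

\begin{proof}
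In the first case the potential $F_t(y)=\int_0^1u(t,ry)\cdot y\,dr$ is admissible in \eqref{eq:local}, by Step 1. In the second case $(\nabla u)^-\neq0$ on a nonempty open set. Under $\mu$ the coefficients of $X$ are locally bounded and locally uniformly elliptic, so $\mu_t$ charges every nonempty open set for $t>0$ by the support theorem \cite[Section I.8]{Ba}. Thus $\K>0$ on an interval, and Theorem \ref{thm:rate}(i) applies.
\end{proof}

\begin{remark}
The constant can be checked on an example. Let $P$ be planar Wiener measure and let $h_t=\lambda AX_t$, where $A$ is the rotation by $\pi/2$. Given $\F_s$, the variable $X_t$ is Gaussian with some mean $m$ and covariance $(t-s)\mathrm{Id}$. The field $\lambda A(y-m)$ is orthogonal to all gradients for this law, and $\lambda Am$ is a gradient. So $\Err_\sigma=\frac12\lambda^2\sum_j(t_{j+1}-t_j)^2$, in agreement with $\K=\lambda^2/2$.
\end{remark}

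\begin{proposition}\label{prop:slow}
Let $P$ be Wiener measure on $C([0,T];\R)$ and let $\eps_n\to0$. There is $\mu$ with $R(\mu\|P)=1$ such that $\Err_n\geq\eps_n$ for all large $n$.
\end{proposition}

\begin{proof}
Choose $n_1<n_2<\cdots$ such that $\eps_n\leq2^{-k-1}$ for $n\geq n_k$. Cut $[0,T)$ into consecutive blocks indexed by $k\geq1$, and cut block $k$ into $m_k=2n_{k+1}$ cells. In the L\'evy--Ciesielski expansion of the increments on a cell, take the two coefficients whose tent functions are supported on the two halves of the cell. Let $\xi$ be the product of their signs. Define $\mu$ by keeping the cells independent and giving each cell of block $k$ the density $1+c_k\xi$. We choose $c_k\in(0,1)$ so that the cell has entropy $2^{-k}/m_k$. Then $R(\mu\|P)=1$.

The increment from the left end of a cell to any point of the cell involves at most one of the two coefficients, so it keeps its Wiener law. Let $\sigma$ have at most $n$ intervals, and let $\mu'$ be obtained by reweighting only the cells that contain a point of $\sigma$. The conditional law of $X_t-X_{t_j}$ given $\F_{t_j}$ depends only on the increments in the cell containing $t_j$, and it is the same for $\mu$ and $\mu'$. Since the action is invariant under translations, $J_\sigma(\mu)=J_\sigma(\mu')\leq R(\mu'\|P)$. Hence $\Err_n\geq2^{-k}(1-n/m_k)$ for every $k$. For $n_k\leq n<n_{k+1}$ this is at least $\eps_n$.
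\end{proof}

\subsection{Comparison with Earlier Results}

Theorem \ref{thm:rate} asks no more of $P$ than \cite{MF} does. It asks more of $\mu$, and Proposition \ref{prop:slow} shows that some restriction is needed for any rate. We do not prove a rate for degenerate diffusions or for processes with jumps. The obstruction is analogous to the one found by Clark and Cameron \cite{CC}, where the L\'evy area limits the strong approximation of a stochastic differential equation. The square-root rule for placing the points is familiar from sampling design \cite{CH}. Negative moments of Green's functions for operators in nondivergence form go back to Fabes and Stroock \cite{FS}, with sharper results for elliptic operators with VMO coefficients due to Escauriaza \cite{Es}. Lemma \ref{lem:density} is an estimate of this kind for killed It\^o processes, and its proof uses a covering argument in the manner of Krylov and Safonov \cite{KS}.

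When $\Sol$ has a single element, Theorem \ref{thm:general} is the formula of \cite{MF} without continuity, ellipticity or the Markov property. It also needs neither the Feller property nor the local compactness used in \cite{Kra} for the related problem of a single flow of marginals. L\'eonard \cite{Le} shows in $\R^d$ that, when $R(\mu\|P)$ is finite, it is at least the initial entropy plus an energy of the form \eqref{eq:energy}, with equality under his uniqueness condition. Our use of the Riesz Theorem follows his paper. Theorem \ref{thm:general} assumes no finiteness of the entropy, and shows that without uniqueness the gap is closed by minimizing over the solutions.

The construction of $P^n$ adapts F\"ollmer's measure associated with a supermartingale \cite{Fo72} and the concatenation of solutions in \cite{SV}. Related dualities between expected logarithms and entropy appear in \cite{KrS}, for equivalent martingale measures, and in \cite{LRR}, where the minimum is taken over an enlarged class of subprobability measures. In Theorem \ref{thm:general} the infimum is over genuine solutions, none of which need be equivalent to $\mu$. We do not claim that it is attained.

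\section{Appendix}
\subsection{Proof of Lemma \ref{lem:density}}

We begin with a perturbation estimate of the type used in \cite[Chapter 7]{SV}.

\begin{lemma}\label{lem:L1}
Let $(Z,\tau)$ be $\eps$-Brownian on $[0,t_1]$, with $\eps\leq\frac12$ and $t_1\leq K$. Let $\tilde\gamma$ be the density of a Brownian motion with the same initial law. Then the density $\varrho$ exists, and
\[
\int_0^{t_1}\!\!\int_{|z|<K}|\varrho-\tilde\gamma|\leq C(d,K)\big(\eps+\Prob(\tau<t_1)\big).
\]
\end{lemma}

\begin{proof}
Continue $Z$ after $\tau$ by an independent Brownian motion, and call the result $\hat Z$. Its coefficients are bounded and uniformly elliptic, so Krylov's estimate \cite[Chapter 2, Section 3]{Kry} gives
\[
E\int_0^{t_1}|g(t,\hat Z_t)|dt\leq C\|g\|_{d+1}.
\]
In particular $\hat Z$ has a space-time density $\hat\varrho$, and $\varrho\le\hat\varrho$ exists. For $g\in C_c^\infty$, let $u(t,z)=\int_t^{t_1}E\,g(s,z+W_{s-t})ds$, so that $\partial_tu+\frac12\tr\nabla^2u=-g$. The $L^p$ estimate for the heat equation \cite[Appendix]{SV} gives $\|\nabla u\|_{d+1}+\|\nabla^2u\|_{d+1}\leq C\|g\|_{d+1}$. By It\^o's formula and Krylov's estimate,
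\[
\Big|\int g(\hat\varrho-\tilde\gamma)\Big|\leq\eps E\int_0^{t_1}(|\nabla u|+|\nabla^2u|)(t,\hat Z_t)dt\leq C\eps\|g\|_{d+1}.
\]
We take the supremum over $|g|\leq1$ supported in the cylinder, and note that $\|\hat\varrho-\varrho\|_1\leq K\,\Prob(\tau<t_1)$.
\end{proof}

This proves the first assertion of Lemma \ref{lem:density}. Below, a ball $Q=Q(p,r)$ is an open ball in $\R^{1+d}$ for the metric $\max(|t-t'|^{1/2},|z-z'|)$, and $lQ=Q(p,lr)$. Its measure is a constant times $r^{d+2}$. The constants $c,c',C>0$ depend only on $d$.

\emph{The exceptional set.} Let $m_n$ be the law of $(\tau_n,Z^n_{\tau_n})$ restricted to $\{\tau_n<1\}$, with total mass $|m_n|\to0$. Choose $\eta_n>0$ with $\eta_n\to0$ and $|m_n|/\eta_n\to0$. Let $\B_n$ be the union of the balls $Q(p,r)$ for which $m_n(Q(p,r))>\eta_nr^{d+1}$. By the Vitali Covering Lemma there are disjoint such balls $Q_i$, with radii $r_i$, such that $\B_n\subset\bigcup_i5Q_i$. Each projection in (a) therefore has measure at most $C\sum_ir_i^{d+1}\leq C|m_n|/\eta_n$. This proves (a).

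For $0<\lambda\leq1$, we say that $Q=Q(p,r)$ has \emph{level} $\lambda$ if
\[
r\leq\lambda,\qquad Q\not\subset\B_n,\qquad6Q\subset(0,1)\times\R^d,\qquad|\{\varrho_n\geq\lambda\}\cap6Q|\geq\tfrac34|6Q| .
\]

\emph{One step.} We claim that there is $\zeta=\zeta(d)\in(0,1)$ with the following property. For every $\vartheta>0$ and all sufficiently large $n$, every ball $Q$ of any level $\lambda$ satisfies
\begin{equation}\label{eq:onestep}
|\{\varrho_n<\zeta\lambda\}\cap2Q|\leq\vartheta|Q| .
\end{equation}

Write $p=(t_p,z_p)$. The part of $6Q$ before time $t_p-9r^2$ makes up three eighths of $6Q$, so $\varrho_n\geq\lambda$ on a subset of this part of measure at least $\frac18|6Q|$. Hence there is $t_0\in(t_p-36r^2,t_p-9r^2)$ such that
\[
\Omega_0=\{\tau_n>t_0,\ |Z^n_{t_0}-z_p|<6r\}\quad\text{satisfies}\quad\Prob(\Omega_0)\geq c\lambda r^d .
\]
Condition on $\Omega_0$, and consider $r^{-1}(Z^n_{t_0+r^2t}-z_p)$ for $0\le t\leq t_1$, where $t_1=4+(t_p-t_0)/r^2\leq40$. Since $r\leq1$, this process with its rescaled stopping time is $\eps_n$-Brownian. Let $\tilde\varrho$ be its density. At corresponding points, $\varrho_n\geq c\lambda\tilde\varrho$ almost everywhere. The image of $2Q$ lies in $[5,40]\times\{|z|<2\}$, and there $\tilde\gamma\geq c'$.

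Let $l\geq12$. If the rescaled process is stopped before $t_1$, then either $(\tau_n,Z^n_{\tau_n})\in lQ$, or it has moved a distance of at least $l-6$ by the time it is stopped. Since $lQ\not\subset\B_n$, we have $m_n(lQ)\leq\eta_n(lr)^{d+1}$. Using Doob's inequality and $r\leq\lambda$, we bound the conditional probability of stopping by
\[
\frac{\eta_n(lr)^{d+1}}{c\lambda r^d}+\frac C{l^2}\leq C\eta_nl^{d+1}+\frac C{l^2}.
\]
Choosing first $l$ and then $n$ large makes this arbitrarily small, uniformly in $Q$ and $\lambda$. Lemma \ref{lem:L1} and Markov's inequality then give \eqref{eq:onestep}, with $\zeta=\frac12\min(cc',1)$.

\emph{Iteration.} Fix $\vartheta$ so small that
\[
30(4\vartheta)^{1/(d+2)}\leq\zeta,\qquad4\cdot5^{d+2}\vartheta\leq\zeta^3,
\]
and take $n$ large enough for \eqref{eq:onestep}. Let $Q=Q(p,r)$ have level $\lambda$, and put $O=\{\varrho_n<\zeta\lambda\}\cap2Q$. For each density point $q$ of $O$ in $Q\setminus\B_n$, let $s_q$ be the largest $s$ for which $|O\cap Q(q,s)|\geq\frac14|Q(q,s)|$. By \eqref{eq:onestep}, $30s_q\leq\zeta r$.

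The Vitali Covering Lemma gives disjoint balls $Q(q_i,s_{q_i})$ such that the balls $Q_i=Q(q_i,5s_{q_i})$ cover almost all of $(O\cap Q)\setminus\B_n$. Moreover
\[
\sum_i|Q_i|\leq4\cdot5^{d+2}|O|\leq\zeta^3|Q| .
\]
Each $Q_i$ has level $\zeta\lambda$. Indeed, its radius is at most $\zeta\lambda$, its centre lies outside $\B_n$, and $6Q_i\subset2Q$. By the maximality of $s_{q_i}$, the set $O$ fills less than a quarter of $6Q_i$. Induction on $k$ now shows that every ball of level $\lambda$ satisfies
\[
\big|(\{\varrho_n<\zeta^k\lambda\}\cap Q)\setminus\B_n\big|\leq\zeta^{3k}|Q|,\qquad k\geq0 .
\]
Summing over $k$, we obtain $\int_{Q\setminus\B_n}\varrho_n^{-2}\leq C\lambda^{-2}|Q|$.

Finally, let $D\subset(0,1)\times\R^d$ be compact. Choose a compact neighbourhood $D'$ of $D$ in $(0,1)\times\R^d$, and $\lambda\in(0,1]$ with $\gamma\geq2\lambda$ on $D'$. Cover $D$ by finitely many balls $Q$ of radius at most $\lambda$ with $6Q\subset D'$. Since $\varrho_n\to\gamma$ in $L^1(D')$, for large $n$ each of these balls either has level $\lambda$ or is contained in $\B_n$. This proves (b). \qed

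\begin{thebibliography}{99}

\bibitem{Ba} R.~F. Bass. \emph{Diffusions and Elliptic Operators}. Springer, 1998.

\bibitem{CH} S.~Cambanis and Y.~Hu. Exact convergence rate of the Euler--Maruyama scheme, with application to sampling design. \emph{Stochastics and Stochastics Reports}, 59:211--240, 1996.

\bibitem{CL} P.~Cattiaux and C.~L\'eonard. Minimization of the Kullback information of diffusion processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, 30:83--132, 1994.

\bibitem{CC} J.~M.~C. Clark and R.~J. Cameron. The maximum rate of convergence of discrete approximations for stochastic differential equations. In \emph{Lecture Notes in Control and Information Sciences} 25, pages 162--171. Springer, 1980.

\bibitem{DG} D.~Dawson and J.~G\"artner. Large deviations from the McKean--Vlasov limit for weakly interacting diffusions. \emph{Stochastics}, 20:247--308, 1987.

\bibitem{Es} L.~Escauriaza. Weak type-$(1,1)$ inequalities and regularity properties of adjoint and normalized adjoint solutions to linear nondivergence form operators with VMO coefficients. \emph{Duke Math. J.}, 74:177--201, 1994.

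\bibitem{FS} E.~B. Fabes and D.~W. Stroock. The $L^p$-integrability of Green's functions and fundamental solutions for elliptic and parabolic equations. \emph{Duke Math. J.}, 51:997--1016, 1984.

\bibitem{Fi} M.~Fischer. On the form of the large deviation rate function for the empirical measures of weakly interacting systems. \emph{Bernoulli}, 20:1765--1801, 2014.

\bibitem{Fo72} H.~F\"ollmer. The exit measure of a supermartingale. \emph{Z. Wahrsch. Verw. Gebiete}, 21:154--166, 1972.

\bibitem{Fo85} H.~F\"ollmer. An entropy approach to the time reversal of diffusion processes. In \emph{Lecture Notes in Control and Information Sciences} 69, pages 156--163. Springer, 1985.

\bibitem{JS} J.~Jacod and A.~N. Shiryaev. \emph{Limit Theorems for Stochastic Processes}. Springer, second edition, 2003.

\bibitem{Ke} A.~S. Kechris. \emph{Classical Descriptive Set Theory}. Springer, 1995.

\bibitem{KTV} N.~B. Khelifa, R.~E. Turner and R.~Venkataramanan. Diffusion models observe only gradients: a geometric perspective on score matching errors. arXiv:2606.06179, 2026.

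\bibitem{Kra} R.~C. Kraaij. Large deviations of the trajectory of empirical distributions of Feller processes on locally compact spaces. \emph{Ann. Probab.}, 46:775--828, 2018.

\bibitem{KrS} D.~Kramkov and W.~Schachermayer. The asymptotic elasticity of utility functions and optimal investment in incomplete markets. \emph{Ann. Appl. Probab.}, 9:904--950, 1999.

\bibitem{Kry} N.~V. Krylov. \emph{Controlled Diffusion Processes}. Springer, 1980.

\bibitem{KS} N.~V. Krylov and M.~V. Safonov. A certain property of solutions of parabolic equations with measurable coefficients. \emph{Math. USSR Izv.}, 16:151--164, 1981.

\bibitem{LRR} M.~Larsson, A.~Ramdas and J.~Ruf. The numeraire e-variable and reverse information projection. arXiv:2402.18810, 2024.

\bibitem{Le} C.~L\'eonard. Girsanov theory under a finite entropy condition. In \emph{S\'eminaire de Probabilit\'es XLIV}, pages 429--465. Springer, 2012. Theorem numbers refer to arXiv:1101.3958.

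\bibitem{MF} J.~MacLaurin and O.~Faugeras. On the form of the relative entropy between measures on the space of continuous functions. arXiv:1312.5888, 2013.

\bibitem{SV} D.~W. Stroock and S.~R.~S. Varadhan. \emph{Multidimensional Diffusion Processes}. Springer, 1979.

\end{thebibliography}
\end{document}
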